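# Robustness Without Coverage: Minimax Limits for Distribution-Free Contextual Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal prediction set certifies the loss of every downstream robust decision because it covers the label. Coverage appears to be far more than is needed. For a $p$-dimensional Gaussian label it requires a radius of about $\sqrt p$, while a constant radius protects every linear decision. We determine how much of this gap can be recovered by a set that remains valid for all distributions and all convex decision problems with linear loss. In the worst case over problems, essentially none can. For a strong signal and a sample size $n$ that is subexponential in $p$, the minimax overstatement of the optimal loss is $(1-\alpha+o(1))\sqrt p$, and a randomized conformal ball attains it. For problems with at most $m$ vertices, signal-to-noise ratio $\sigma$, and $p^3\le n\le e^{c_0p}$, the minimax order is
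$$1+\min\Big\{\sigma\sqrt{\log m},\ \sqrt{p\log m/\log n},\ \sqrt p\Big\}.$$
The middle term is attained by a new shrinkage procedure, which is robust in finite samples although its coverage tends to zero. We also show that, at bounded signal-to-noise ratio, every valid procedure has excess decision risk of order $\sigma\sqrt p$ on some problem.

*Keywords:* Conformal prediction; Contextual robust optimization; Distribution-free inference; Minimax lower bound; Shrinkage

## 1 Introduction

A forecast of asset returns, travel times or demand is usually issued once and used in many decisions. Its users face different constraints, and the forecaster may know none of them. An uncertainty set attached to the forecast should therefore be reliable for whichever problem it is used in.

Contextual robust optimization (CRO) formalizes this use of a set. Given a covariate $X$, a set $\mathcal U(X)$ for the label $Y\in\mathbb R^p$, a feasible set $\mathcal Z$ and a loss $\phi$, the user solves
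$$\min_{z\in\mathcal Z}\ \max_{c\in\mathcal U(X)}\phi(c,z). \tag{1}$$
We call the optimal value the *certificate*. The decision is *robust* if its realized loss is at most the certificate with probability at least $1-\alpha$. Conformal prediction gives $\mathbb P\{Y\in\mathcal U(X)\}\ge1-\alpha$ under every distribution, and hence robustness for every problem (Vovk et al., 2005; Johnstone and Cox, 2021; Sun et al., 2023).

Bao et al. (2025) improve such decisions through model selection. They observe that the achieved robustness is often well above $1-\alpha$, and they compute the gap for Gaussian data with linear loss. A covering ellipsoid has radius $(\chi^2_{p,1-\alpha})^{1/2}\approx\sqrt p$, whereas the radius $\Phi^{-1}(1-\alpha)$ is already robust, for every feasible set. They leave open how to obtain such a reduction in finite samples when the distribution is unknown.

One response is to calibrate against a single known problem, which gives up the guarantee for all others. The Gaussian calculation suggests that this sacrifice may be unnecessary, since the small ellipsoid does not depend on the problem. We ask whether a distribution-free procedure can keep the conformal guarantee for all linear problems and avoid the factor $\sqrt p$.

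### 1.1 Our contributions

We call a procedure *universally robust* if it is robust under every distribution for every convex problem with linear loss. Its sets may have any shape, may be randomized, and may come from any model selection rule.

1. We prove that a universally robust set must meet the convex hull of the origin, the test label and polynomially many other labels. For well-conditioned ellipsoids and a strong high-dimensional signal, robustness then implies coverage after a $1+o(1)$ inflation of the radius.

2. We find the minimax overstatement of the loss over all convex problems, including its leading constant, in a class of additive models. A procedure based on coverage is asymptotically minimax. At bounded signal-to-noise ratio we also find the minimax order of the excess decision risk.

3. In the Gaussian model we find the minimax order of the overstatement for problems with $m$ vertices, at every signal strength. There are three regimes, in which one should ignore the covariate, shrink the forecast, or cover the label.

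4. We construct *Shrinkage CRO* (S-CRO), which attains the second regime. Its radius is computed by a semidefinite program. It is robust in finite samples for every loss that is concave in the label. When $\log m=o(\log n)$, its overstatement is of smaller order than that of every covering set.

### 1.2 Connections to existing works

Without covariates, it is classical that a set can protect all concave constraints without containing much probability (Ben-Tal et al., 2009). Bertsimas et al. (2018) learn such sets from data. Our results show how much of this advantage survives when the set moves with an informative covariate.

For a known problem, Hong et al. (2021) and Lam and Qian (2019) reduce conservativeness by validating solutions directly. Hu et al. (2026) optimize conformal sets under a robustness constraint, and Zhao et al. (2026) calibrate the decision regret. These guarantees refer to the problem used in calibration. Kiyani et al. (2025) show that covering sets tailored to one risk-averse agent are optimal for that agent, and they ask whether one form of uncertainty quantification can serve many such agents. We answer this question for a common set and linear losses.

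The risk-neutral analogue is decision calibration (Zhao et al., 2021). Gopalan et al. (2024) and Tang et al. (2025) prove sample-size lower bounds for auditing the calibration of a given forecast. Our bounds concern the best achievable certificates and decisions, and they hold for every procedure.

The resampling device in Lemma A.1 is standard in distribution-free impossibility results (Barber, 2020; Angelopoulos et al., 2024). The new step is to build one convex feasible set, not depending on the covariate, whose robust solution points along the unseen noise. The binomial step in Theorem 4.1 follows Vovk (2012) and Bates et al. (2021). Shrinkage is a known Bayesian remedy for the optimizer's curse (Smith and Winkler, 2006), but the distribution-free guarantee below appears to be new.

Section 2 relates universal robustness to coverage. Section 3 gives the minimax results, and Section 4 develops S-CRO. All proofs are in the supplementary material.

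## 2 Universal Robustness and Coverage

Let $B$ be the closed Euclidean unit ball and $h_{\mathcal U}(z)=\max_{c\in\mathcal U}c^\top z$. A *decision problem* is a nonempty compact convex set $\mathcal Z\subset\mathbb R^p$ with loss $y^\top z$. The certificate is
$$V(\mathcal U;\mathcal Z)=\min_{z\in\mathcal Z}h_{\mathcal U}(z),$$
and the decision $z(\mathcal U;\mathcal Z)$ is the minimizer of smallest norm.

A *procedure* maps labeled data $\{(X_i,Y_i)\}_{i=1}^n$, a test covariate $X_{n+1}$ and an independent random seed measurably to a nonempty compact convex set $\widehat{\mathcal U}$. Convexity costs nothing, since a set and its convex hull have the same support function. We assume $n\ge2$ and write $(X,Y)$ for the test point. A *violation* is the event that the realized loss exceeds the certificate.

**Definition 1 (Universal robustness).** A procedure is universally robust at level $1-\alpha$ if, for every distribution of the i.i.d. data and every decision problem $\mathcal Z$,
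$$\mathbb P\big\{Y^\top z(\widehat{\mathcal U};\mathcal Z)\le V(\widehat{\mathcal U};\mathcal Z)\big\}\ge1-\alpha .$$

The problem $\mathcal Z$ is fixed before the data are drawn and does not depend on $X$. Distribution-free coverage implies universal robustness.

Our main benchmark is the Gaussian model
$$P_\sigma:\qquad Y=X+\varepsilon,\qquad X\sim N(0,\sigma^2I_p),\qquad \varepsilon\sim N(0,I_p)\ \text{independent of }X .$$
For $\alpha<1/2$, the oracle set $X+\Phi^{-1}(1-\alpha)B$ is robust under $P_\sigma$ for every decision problem. Any dependence on $p$ below is therefore a cost of being distribution-free.

### 2.1 Warm-up: calibrating the radius of a ball

The mechanism is easiest to see with finite action sets, where ties are broken lexicographically.

**Proposition 2.1.** *Let $n,p\to\infty$ with $\log n=o(\sqrt p)$. Suppose a procedure of the form $\widehat{\mathcal U}=X+\hat qB$ is robust at level $1-\alpha$ for every distribution and every finite set $\mathcal Z$ of unit vectors. Then under $P_\sigma$, for any $\sigma>0$,*
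$$\liminf\ \mathbb P\{Y\in\widehat{\mathcal U}\}\ge1-\alpha .$$

A sample of size $n$ cannot distinguish $P_\sigma$ from a finite population of $n^3$ draws from $P_\sigma$. Give each member of this population an action that points along its noise, tilted slightly against its forecast. In high dimension, the tilt makes every member choose its own action. The loss then contains almost the whole length of the noise.

### 2.2 A necessary condition for arbitrary procedures

General sets could avoid this construction by changing their shape or location, and convex problems allow hedging between actions. The next result allows for both.

**Theorem 2.1.** *Let $\widehat{\mathcal U}$ be universally robust, let $N=n^3$, and let $Y_{n+2},\dots,Y_N$ be further independent copies of the label. Under every distribution,*
$$\mathbb P\big\{\widehat{\mathcal U}\cap\operatorname{conv}(0,Y_1,\dots,Y_N)\ne\emptyset\big\}\ge1-\alpha-1/n .$$

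In high dimension this hull is thin near its vertex $Y$. A set near the forecast can meet it by reaching almost to $Y$, or by moving toward the origin, where the hull is thicker. Conformal prediction does the first, and S-CRO does the second.

### 2.3 Ellipsoids with model selection

Consider finitely many pre-trained scores $S_\lambda(x,y)=\|\Sigma_\lambda(x)^{-1/2}\{y-\mu_\lambda(x)\}\|$, $\lambda\in\Lambda$. Assume every $\Sigma_\lambda(x)^{1/2}$ has condition number at most $\kappa$. Let $u_\lambda$ be the unit vector along $\Sigma_\lambda(X)^{-1}\{Y-\mu_\lambda(X)\}$, or zero if that vector vanishes.

**Theorem 2.2.** *Let $\widehat{\mathcal U}=\{y:S_{\hat\lambda}(X,y)\le\hat q\}$ be universally robust, where $\hat\lambda$ and $\hat q$ depend arbitrarily on the labeled data and $X$. Suppose $\mathbb P(v^\top Y>t)\le e^{-t^2/(2\psi^2)}$ for all unit vectors $v$ and all $t>0$. Put $t_n=\psi\{2\log(n^4|\Lambda|)\}^{1/2}$. For $0<\theta<1/\kappa$,*
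$$\mathbb P\Big\{S_{\hat\lambda}(X,Y)\le\frac{1+\theta\kappa}{1-\theta\kappa}\,\hat q\Big\}\ge1-\alpha-\frac2n-\mathbb P\Big\{\max_{\lambda}Y^\top u_\lambda+2t_n>\theta\|Y\|\Big\}.$$

The models may be misspecified, the noise may be heteroscedastic, and the selection may be individualized. For the score $\|y-x\|$ under $P_\sigma$, the last probability tends to zero as $p\to\infty$ when $\theta$ is a large multiple of $\sigma^{-1}+\sqrt{\log n/p}$. For a strong signal and $\log n=o(p)$, every valid radius is thus a covering radius up to a factor $1+o(1)$.

## 3 The Minimax Cost of Universal Robustness

### 3.1 A trade-off between decision problems

Let $\mu(x)=\mathbb E[Y\mid X=x]$. We measure conservativeness by the amount by which the certificate exceeds the best conditional expected loss,
$$\Delta(\mathcal Z)=\Big\{V(\widehat{\mathcal U};\mathcal Z)-\min_{z\in\mathcal Z}\mu(X)^\top z\Big\}_+ .$$
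The positive part prevents a procedure from gaining by occasionally issuing very low certificates.

**Definition 2 (Minimax premium).** Let $\mathcal P_m$ be the class of polytopes in $B$ with at most $m$ vertices, and let $\mathcal P_\infty$ be the class of all decision problems in $B$. At a given distribution, the minimax premium is
$$\Pi_m^*=\inf_{\widehat{\mathcal U}\text{ universally robust}}\ \sup_{\mathcal Z\in\mathcal P_m}\mathbb E[\Delta(\mathcal Z)].$$

The infimum includes procedures designed with full knowledge of the given distribution, provided they remain valid under all others. For comparison, the Gaussian oracle has premium at most $\Phi^{-1}(1-\alpha)$.

**Assumption 1.** We have $Y=\mu(X)+\varepsilon$ with $\varepsilon$ independent of $X$, and $\mu(X)$ and $\varepsilon$ are almost surely nonzero. For some $d>0$, the direction $e=\mu(X)/\|\mu(X)\|$ satisfies $\mathbb P(|v^\top e|>t)\le2e^{-dt^2/2}$ for all unit vectors $v$ and all $t>0$.

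The number $d$ is an effective dimension of the forecast. Under $P_\sigma$ with $\sigma>0$, the assumption holds with $d=p$.

**Proposition 3.1.** *Under Assumption 1, let $u=\varepsilon/\|\varepsilon\|$ and $0<\theta\le1/2$. Every universally robust procedure satisfies*
$$\Delta(\{u\})+2\theta\,\Delta(B)\ge(1-2\theta)\|\varepsilon\| \tag{2}$$
*with probability at least $1-\alpha-1/n-4n^3e^{-d\theta^2/50}-\mathbb P\{\|\varepsilon\|>\theta\|\mu(X)\|/6\}$.*

Since $u$ is independent of $(X,\widehat{\mathcal U})$, the first term in (2) is the overstatement for a fixed action chosen at random. It can be much smaller than $\|\varepsilon\|$ only if the overstatement on the ball is at least of order $\|\varepsilon\|/\theta$.

### 3.2 Coverage is minimax over all problems

**Theorem 3.1.** *Consider a sequence of distributions satisfying Assumption 1, with $n\to\infty$ and $\log n=o(d)$. Suppose that, for some numbers $r>0$, we have $\|\varepsilon\|/r\to1$ in $L^1$ and $\|\mu(X)\|/r\to\infty$ in probability. Then for each fixed $\alpha\in(0,1)$,*
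$$\Pi_\infty^*=\{1-\alpha+o(1)\}\,r .$$
*The value is attained by a procedure with distribution-free $1-\alpha$ coverage.*

Under $P_\sigma$ with $\sigma\to\infty$ we have $r=\sqrt p$. The usual conformal ball has premium at most $\{1+o(1)\}r$, and the factor $1-\alpha$ comes only from giving up at random on a fraction $\alpha$ of the test points. To first order, replacing coverage by robustness gains nothing.

### 3.3 Minimax rates for problems with $m$ vertices

We now keep validity for all problems but ask for efficiency only on simpler ones.

**Theorem 3.2.** *Fix $\alpha\in(0,1/2)$. There is $c_0=c_0(\alpha)>0$ such that, under $P_\sigma$, for all $\sigma\ge0$, $p\ge2$, $2\le m\le e^p$ and $p^3\le n\le e^{c_0p}$,*
$$\Pi_m^*\asymp1+\min\Big\{\sigma\sqrt{\log m},\ \sqrt{\frac{p\log m}{\log n}},\ \sqrt p\Big\}. \tag{3}$$
*The implied constants depend only on $\alpha$. The lower bound holds for all $1/c_0\le n\le e^{c_0p}$.*

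If $Y\in\widehat{\mathcal U}$, then $\Delta(\{u\})\ge\|\varepsilon\|$. Every covering procedure therefore has premium at least of order $\sqrt p$, even for a single action. Theorem 3.2 shows that robustness is strictly cheaper than coverage when $\log m=o(\log n)$. For a strong signal, however, the saving is at most of order $\sqrt{\log n}$, and a dimension-free premium requires exponentially many observations.

### 3.4 Excess decision risk

A loose certificate need not produce a poor decision. The next theorem concerns the expected loss itself, which is the efficiency criterion of Bao et al. (2025).

**Theorem 3.3.** *Fix $\alpha\in(0,1/2)$ and $\bar\sigma\ge1$. There is $c_1=c_1(\alpha,\bar\sigma)>0$ with the following property. If $0<\sigma\le\bar\sigma$ and $1/c_1\le n\le e^{c_1p}$, then for every universally robust procedure there is $\mathcal Z\in\mathcal P_\infty$ such that, under $P_\sigma$,*
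$$\mathbb E\big[Y^\top z(\widehat{\mathcal U};\mathcal Z)\big]-\mathbb E\Big[\min_{z\in\mathcal Z}X^\top z\Big]\ge c_1\sigma\sqrt p .$$

No rule with values in $B$ has excess risk above $2\sigma\sqrt p$, so the order is exact. The oracle set has excess risk at most $\Phi^{-1}(1-\alpha)$ on every problem in $\mathcal P_\infty$.

## 4 S-CRO: Finite-Sample Robustness by Shrinkage

Let $\mu$ now be any pre-trained predictor, and consider the sets $(1-\gamma)\mu(x)+qB$ with $0\le\gamma<1$. Define
$$a_{ij}=Y_i-\mu(X_i)+\gamma\mu(X_j).$$
Suppose a problem is violated at point $i$. We will show that some unit vector $v_i$ then satisfies $v_i^\top a_{ij}>q$ for *every* point $j$ whose certificate is at least that of $i$.

This cannot happen often if each residual is cancelled by a well-spread weighted average of the shrunken forecasts. Algorithm 1 searches for such weights. For matrices, $\|\cdot\|$ is the operator norm, and $J$ is the $n\times n$ matrix of ones.

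> **Algorithm 1: Shrinkage CRO (S-CRO)**
>
> **Input:** Predictor $\mu$, shrinkage $\gamma\in[0,1]$, labeled data, test covariate $X$, and $\alpha$ with $\ell=\lfloor\alpha(n+1)/2\rfloor\ge1$.
>
> 1. If $\gamma<1$, solve
> $$A=\min\Big\{\sum_{i=1}^n\Big\|\sum_{j=1}^nW_{ij}a_{ij}a_{ij}^\top\Big\|:\ W_{ij}\ge0,\ \|W-J\|\le\ell/2\Big\} \tag{4}$$
> and set $\hat q=\sqrt{2A}/\ell$.
> 2. If $\gamma=1$, set $\hat q=\{\|\sum_iY_iY_i^\top\|/(2\ell)\}^{1/2}$.
>
> **Output:** $\widehat{\mathcal U}=(1-\gamma)\mu(X)+\hat qB$.

Problem (4) is a semidefinite program of polynomial size, and $W=J$ is always feasible. It is solved once for all test points and all problems.

### 4.1 Theoretical results of S-CRO

The guarantee is stronger than Definition 1. A *concave problem* consists of an arbitrary action set, a loss that is finite and concave in $y\in\mathbb R^p$, and a measurable choice of minimizer in (1) that depends only on the set. Let $R(q)$ be the supremum of the violation probability of $(1-\gamma)\mu(X)+q'B$ over all concave problems and all $q'\ge q$.

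**Theorem 4.1.** *For i.i.d. data from any distribution and any $t\in(0,1)$,*
$$\mathbb P\{R(\hat q)>t\}\le\mathbb P\{\operatorname{Bin}(n,t)\le2\ell-1\},\qquad\text{and hence}\qquad\mathbb E[R(\hat q)]\le\alpha .$$
*In particular, S-CRO is universally robust, even if the problem is chosen after seeing the labeled data.*

**Theorem 4.2.** *Under $P_\sigma$, let $\mu(x)=x$ and $\max(p^3,2/\alpha)\le n\le e^p$. Put $\tau_0=(16/\alpha)\sqrt{p/\log n}$. If $\gamma<1$ and $\gamma\sigma\ge\tau_0$, then $\mathbb E[\hat q]\lesssim\gamma\sigma$. If $\gamma=1$, then $\mathbb E[\hat q]\lesssim1+\sigma$. In both cases,*
$$\sup_{\mathcal Z\in\mathcal P_m}\mathbb E[\Delta(\mathcal Z)]\le\gamma\sigma\sqrt{2\log(m+1)}+\mathbb E[\hat q].$$

With $\gamma=\tau_0/\sigma<1$, the radius is at most of order $\sqrt{p/\log n}$, while the distance from the center to $Y$ is of order $p/\sqrt{\log n}$. The coverage of this valid set therefore tends to zero as $p\to\infty$.

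### 4.2 Comparisons among the three sets

Table 1 lists the procedures that attain (3).

**Table 1.** Upper bounds on the premium over $\mathcal P_m$, up to constants.

| Set | Center | Premium | Rate-optimal when |
|---|---|---|---|
| Context-free ($\gamma=1$) | $0$ | $1+\sigma\sqrt{\log m}$ | $\sigma^2\lesssim p/\log\max(m,n)$ |
| S-CRO ($\gamma=\tau_0/\sigma$) | $(1-\gamma)X$ | $\sqrt{p\log m/\log n}$ | $\sigma>\tau_0$ and $m\le n$ |
| Conformal ball | $X$ | $\sqrt p$ | $\sigma^2\gtrsim p/\log m$ and $m\ge n$ |

For a strong signal, no procedure is optimal for both simple and complex problems. Let $\alpha<1/2$, $n\to\infty$, $\log n=o(p)$ and $\sigma>\tau_0$. By (2), a premium of $o(\sqrt p)$ on single actions forces a premium at least of order $p/\sqrt{\log n}$ on the ball.

## 5 Discussion and Future Work

The gap between coverage and robustness is large at the population level. When the forecast is informative, a distribution-free set that serves all linear problems can recover at most a factor of order $\sqrt{\log n}$ of it. Large gains must come from restricting either the distributions or the problems for which validity is claimed. Our lower bounds do not apply to methods calibrated to one known problem.

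(1) *Constants and small samples.* S-CRO shows that (3) is attainable, but its constants are large and we have not evaluated it numerically. The leading constant in (3), and the exact rate for $n<p^3$, remain open.

(2) *Decision risk for strong signals.* Theorem 3.3 treats bounded $\sigma$. We have not determined the minimax excess decision risk when $\sigma\to\infty$.

---

# Supplementary Material

## Notations

Let $N=n^3$, and let $T_j=(X_j,Y_j)$, $j\le N$, be i.i.d. The first $n$ points are the labeled data, and $T_{n+1}$ is the test point. Quantities without an index refer to the test point. Constants in $\lesssim$ and $\gtrsim$ depend only on $\alpha$, except in Section B.5, where they may also depend on $\bar\sigma$.

We use four standard facts.

* **(F1)** Let $\mathcal U,\mathcal Z$ be nonempty compact convex sets and let $z$ minimize $h_{\mathcal U}$ on $\mathcal Z$. By the minimax theorem, some $c\in\mathcal U$ satisfies $c^\top z=h_{\mathcal U}(z)=\min_{z'\in\mathcal Z}c^\top z'$.
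* **(F2)** If $e$ is uniform on the unit sphere of $\mathbb R^p$ and $v$ is a unit vector, then $\mathbb P(v^\top e\ge t)\le e^{-pt^2/2}$ for $t\ge0$ (Ball, 1997).
* **(F3)** If $z_1,\dots,z_m$ are at mutual distance at least $\delta$ and $g\sim N(0,I_p)$, then $\mathbb E\max_kg^\top z_k\gtrsim\delta\sqrt{\log m}$ (Sudakov's inequality; Vershynin, 2018).
* **(F4)** If $\varepsilon,g$ are jointly Gaussian standard vectors with cross-covariance $\pm\rho I_p$, then $\operatorname{Var}(\mathbb E[f(g)\mid\varepsilon])\le\rho^2\operatorname{Var}f(g)$ for square-integrable $f$ (Gebelein's inequality, which follows from the Hermite expansion).

## A Proofs for Section 2

### A.1 Resampling

**Lemma A.1.** *Let $\mathcal Z$ be a measurable symmetric function of $T_1,\dots,T_N$. Suppose the procedure is robust at level $1-\alpha$ under every distribution for each possible value of $\mathcal Z$. Then the probability of a violation on $\mathcal Z$ at the test point is at most $\alpha+1/n$.*

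*Proof.* Draw $n+1$ indices from $[N]$ with replacement, and use the corresponding points as the labeled data and the test point. Given $T_1,\dots,T_N$, these points are i.i.d. and $\mathcal Z$ is fixed. The violation probability is therefore at most $\alpha$.

The indices can be coupled with a draw without replacement so that the two draws differ with probability at most $n(n+1)/(2N)\le1/n$. By exchangeability and the symmetry of $\mathcal Z$, the draw without replacement gives the same violation probability as the indices $1,\dots,n+1$. ∎

### A.2 Proof of Proposition 2.1

Let $e_j=X_j/\|X_j\|$, and let $\varepsilon_j^\perp$ be the component of $\varepsilon_j$ orthogonal to $e_j$. With $\theta^2=8\log n/p$, put
$$z_j=\sqrt{1-\theta^2}\,\frac{\varepsilon_j^\perp}{\|\varepsilon_j^\perp\|}-\theta e_j,\qquad\mathcal Z=\{z_1,\dots,z_N\}.$$
These are unit vectors, so the decision minimizes $e^\top z$. We have $e^\top z_{n+1}=-\theta$. Every other $z_j$ is independent of $e$, so (F2) gives $\mathbb P(e^\top z_j\le-\theta)\le n^{-4}$. Thus the decision is $z_{n+1}$ with probability at least $1-1/n$, and Lemma A.1 yields
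$$\mathbb P(\varepsilon^\top z_{n+1}\le\hat q)\ge1-\alpha-2/n .$$

Since $\theta^2\sqrt p\to0$,
$$\varepsilon^\top z_{n+1}=\sqrt{1-\theta^2}\,\|\varepsilon^\perp\|-\theta\,\varepsilon^\top e=\|\varepsilon\|-o_P(1).$$
The variable $\|\varepsilon\|$ is independent of $\hat q$ and has a density bounded uniformly in $p$. Hence $\mathbb P(\|\varepsilon\|\le\hat q)\ge1-\alpha-o(1)$. ∎

### A.3 Proof of Theorem 2.1

Let $K=\operatorname{conv}(0,Y_1,\dots,Y_N)$. For $L>0$, define
$$\mathcal Z_L=\{z\in LB:\ y^\top z\ge-1\text{ for all }y\in K\}.$$
Every decision in $\mathcal Z_L$ has realized loss at least $-1$. By Lemma A.1, the event $E_L=\{V(\widehat{\mathcal U};\mathcal Z_L)<-1\}$ has probability at most $\alpha+1/n$. These events increase with $L$, so their union obeys the same bound.

If $\widehat{\mathcal U}\cap K=\emptyset$, strict separation gives $z$ and $b$ with
$$h_{\widehat{\mathcal U}}(z)<-b<\min_{y\in K}y^\top z\le0 .$$
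For large $L$ we have $z/b\in\mathcal Z_L$, so $E_L$ occurs. ∎

### A.4 Proof of Theorem 2.2

Put $w_\lambda=u_\lambda-\theta Y/\|Y\|$, with the convention $0/0=0$. This vector depends only on the test point and has norm at most $2$. By a union bound, with probability at least $1-1/n$,
$$Y_j^\top w_\lambda\ge-2t_n\qquad\text{for all }j\ne n+1\text{ and all }\lambda .$$
Suppose in addition that $\max_\lambda Y^\top u_\lambda+2t_n\le\theta\|Y\|$ and that there is a point $c\in\widehat{\mathcal U}\cap K$. By Theorem 2.1, the three events hold together with at least the stated probability.

Then $Y^\top w_\lambda\le-2t_n$, so $Y$ minimizes $y^\top w_\lambda$ over $K$ for every $\lambda$. In particular $(Y-c)^\top w_{\hat\lambda}\le0$, which gives
$$(Y-c)^\top u_{\hat\lambda}\le\theta\|Y-c\| .$$
Write $S=S_{\hat\lambda}(X,Y)$ and $\Sigma=\Sigma_{\hat\lambda}(X)$. We may assume $S>\hat q$. The vector $v=\Sigma^{-1}\{Y-\mu_{\hat\lambda}(X)\}/S$ is a positive multiple of $u_{\hat\lambda}$. It satisfies $\|v\|\le\|\Sigma^{-1/2}\|$ and $(Y-c)^\top v\ge S-\hat q$. Also $\|Y-c\|\le\|\Sigma^{1/2}\|(S+\hat q)$. Therefore $S-\hat q\le\theta\kappa(S+\hat q)$, which is the claim. ∎

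## B Proofs for Section 3

Write $e_j=\mu(X_j)/\|\mu(X_j)\|$, $u_j=\varepsilon_j/\|\varepsilon_j\|$ and $z_j=u_j-\theta e_j$. Let $z_*=z_{n+1}=u-\theta e$ and $\mu=\mu(X)$.

### B.1 Proof of Proposition 3.1

Consider the problem $\mathcal Z=\operatorname{conv}(z_1,\dots,z_N)+\theta B$.

*Step 1: $z_*$ is the best vertex in hindsight.* Let $G$ be the event that
$$\max_j|e^\top u_j|\le\theta/5,\qquad\max_{j\ne n+1}|e^\top e_j|\le\theta/5,\qquad\|\varepsilon\|\le\theta\|\mu\|/6 .$$
Each vector paired with $e$ here is independent of $e$. By Assumption 1,
$$\mathbb P(G^c)\le4Ne^{-d\theta^2/50}+\mathbb P(\|\varepsilon\|>\theta\|\mu\|/6).$$
On $G$, since $\|z_j\|\le3/2$, we have for $j\ne n+1$
$$Y^\top z_*\le\theta\|\mu\|\Big(\frac15-1+\frac14\Big)=\theta\|\mu\|\Big(-\frac3{10}-\frac14\Big)\le Y^\top z_j .$$

*Step 2: the consequence of no violation.* By Lemma A.1, it suffices to prove (2) when $G$ holds and there is no violation on $\mathcal Z$. Write the decision as $z=z'-\theta v$ with $z'\in\operatorname{conv}(z_j)$ and $v\in B$, and take $c\in\widehat{\mathcal U}$ from (F1).

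Since $z$ minimizes $c^\top z$ over a Minkowski sum, each summand is a minimizer. Thus $c^\top z'\le c^\top z_*$ and $c^\top v=\|c\|$, so that $c=\|c\|v$. Step 1 gives $Y^\top z'\ge Y^\top z_*$. The certificate equals $c^\top z$, so
$$0\ge(Y-c)^\top z\ge(Y-c)^\top(z_*-\theta v)=(Y-c)^\top u-\theta(Y-c)^\top(e+v).$$

For the first term on the right,
$$(Y-c)^\top u\ge\|\varepsilon\|+\mu^\top u-h_{\widehat{\mathcal U}}(u)\ge\|\varepsilon\|-\Delta(\{u\}).$$
For the second, $V(\widehat{\mathcal U};B)\ge-\|c\|$ gives $\|\mu\|-\|c\|\le\Delta(B)$. Hence
$$(Y-c)^\top(e+v)=\varepsilon^\top(e+v)+(\|\mu\|-\|c\|)(1+e^\top v)\le2\|\varepsilon\|+2\Delta(B).$$
The last three displays imply (2). ∎

### B.2 Proof of Theorem 3.1

*Lower bound.* Let $\Pi=\sup_{\mathcal Z\in\mathcal P_\infty}\mathbb E[\Delta(\mathcal Z)]$ for a universally robust procedure. Let $\theta\to0$ slowly enough that (2) holds with probability at least $1-\alpha-o(1)$. Since $u$ is independent of $(X,\widehat{\mathcal U})$, we have $\mathbb E[\Delta(\{u\})]\le\Pi$. The left side of (2) is nonnegative, so
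$$(1+2\theta)\Pi\ge(1-2\theta)\{1-\alpha-o(1)\}r .$$

*Upper bound.* Fix $\eta\in(0,\alpha]$. Let $\hat q$ be the $\lceil(1-\eta)(n+1)\rceil$-th smallest of the values $\|Y_i-\mu(X_i)\|$, $i\le n$. Output $\mu(X)+\hat qB$ with probability $(1-\alpha)/(1-\eta)$, and output $\{\mu(X)\}$ otherwise. With the function $\mu$ held fixed, this procedure has coverage at least $1-\alpha$ under every distribution.

Its premium is at most $(1-\alpha)\mathbb E[\hat q]/(1-\eta)$. At least $\lfloor\eta(n+1)\rfloor$ residual norms are at least $\hat q$, so
$$\mathbb E[\hat q]\le r+\frac{n\,\mathbb E(\|\varepsilon\|-r)_+}{\lfloor\eta(n+1)\rfloor}=\{1+o(1)\}r. \tag{B.1}$$
Now let $\eta\to0$ slowly. ∎

### B.3 Reducing the noise level

**Lemma B.1.** *Let $\widehat{\mathcal U}$ be universally robust at level $1-\alpha$, and let $s\in(0,1]$. Define $\widehat{\mathcal U}'$ by adding independent $N(0,(1-s^2)I_p)$ vectors to the $n$ labels and then running $\widehat{\mathcal U}$. Then $\widehat{\mathcal U}'$ is universally robust at level $1-2\alpha$. Moreover, if the noise $\varepsilon$ in $P_\sigma$ is replaced by $s\varepsilon$, then $(X,\widehat{\mathcal U}')$ has the law that $(X,\widehat{\mathcal U})$ has under $P_\sigma$.*

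*Proof.* Fix a distribution and a problem, and add an independent vector $\xi$ of the same law to the test label. The perturbed points are i.i.d., so the perturbed test label causes a violation with probability at most $\alpha$. Given everything else, the decision $z$ satisfies $\xi^\top z\ge0$ with probability at least $1/2$. Hence the unperturbed label causes a violation with probability at most $2\alpha$. The last claim holds because Gaussian variances add. ∎

### B.4 Proof of Theorem 3.2

Let $\Pi=\sup_{\mathcal Z\in\mathcal P_m}\mathbb E[\Delta(\mathcal Z)]$ for a universally robust procedure. If $c_0$ is small, the conditions on $n$ force both $n$ and $p$ to be large.

*Step 1: the constant term.* For a fixed unit vector $v$, robustness on $\{v\}$ gives
$$1-\alpha\le\mathbb P\{v^\top\varepsilon\le\Delta(\{v\})\}=\mathbb E\,\Phi(\Delta(\{v\}))\le\tfrac12+\Pi .$$
Thus $\Pi\gtrsim1$. For the rest of the lower bound we may assume $\sigma>0$.

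*Step 2: from polytopes to the ball.* A maximal $1/3$-separated subset of $B$ has at least $3^p\ge m$ points. Let $\mathcal Z_0$ be the convex hull of $m$ of them. By (F3), for $v$ uniform on the sphere,
$$\omega:=\mathbb E\,h_{\mathcal Z_0}(v)\gtrsim\sqrt{\log m/p}.$$
For a uniform random orthogonal matrix $O$ and any vector $a$, we have $\mathbb E_O\min_{z\in O\mathcal Z_0}a^\top z=-\omega\|a\|$.

Let $c$ be the point of $\widehat{\mathcal U}$ of smallest norm. Then $\Delta(B)=(\|X\|-\|c\|)_+$ by the minimax theorem, and $V(\widehat{\mathcal U};O\mathcal Z_0)\ge\min_{z\in O\mathcal Z_0}c^\top z$. Jensen's inequality gives $\mathbb E_O\Delta(O\mathcal Z_0)\ge\omega\Delta(B)$. Hence $\mathbb E[\Delta(B)]\le\Pi/\omega$.

*Step 3: the lower bound.* Put
$$s=\min(1,\sigma/48),\qquad\theta=\max\big\{12s/\sigma,\ \sqrt{250\log n/p}\big\}.$$
Then $\theta\le1/4$ for small $c_0$. Apply Proposition 3.1 to the procedure $\widehat{\mathcal U}'$ of Lemma B.1, with noise $s\varepsilon$, $d=p$ and $2\alpha$ in place of $\alpha$. With $g=X/\sigma$, the error terms are at most
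$$1/n+4/n^2+\mathbb P(\|\varepsilon\|>2\|g\|).$$
These terms and $\mathbb P(\|\varepsilon\|<\sqrt p/2)$ are small. So with probability at least $(1-2\alpha)/2$, the left side of (2) is at least $s\sqrt p/4$. Taking expectations and using Step 2,
$$s\sqrt p\lesssim\Pi\,\big(1+\theta\sqrt{p/\log m}\big).$$
Therefore
$$\Pi\gtrsim\min\Big\{s\sqrt p,\ \sigma\sqrt{\log m},\ s\sqrt{p\log m/\log n}\Big\}.$$
If $\sigma\ge48$, then $s=1$ and this is the minimum in (3). Otherwise $s=\sigma/48$, and all three terms are $\gtrsim\sigma\sqrt{\log m}$ because $\log m\le p$ and $\log n\le p$.

*Step 4: the upper bound.* By (B.1) with $\eta=\alpha$ and $r=\sqrt p$, the conformal ball has premium $\lesssim\sqrt p$. By Theorems 4.1 and 4.2, S-CRO with $\gamma=1$ has premium $\lesssim1+\sigma\sqrt{\log m}$. If $\sigma\le\tau_0$, this is also $\lesssim\tau_0\sqrt{\log m}$. If $\sigma>\tau_0$, the choice $\gamma=\tau_0/\sigma$ has premium $\lesssim\tau_0\sqrt{\log m}$. The best of these procedures attains (3). ∎

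### B.5 Proof of Theorem 3.3

Apply Lemma B.1 with $s=\sigma/\bar\sigma$. Write $\mathcal U$ for $\widehat{\mathcal U}'$, and let $Y=X+s\varepsilon$. Put $\theta=1/(8\bar\sigma)$ and $\eta=\theta/70$. Let $G$ be the event that
$$\max_j|e^\top u_j|\le\eta,\quad\max_{j\ne n+1}|e^\top e_j|\le\eta,\quad s\|\varepsilon\|\ge4\theta\|X\|,\quad\|X\|\ge\sigma\sqrt p/2 .$$
By (F2) and the concentration of Gaussian norms, $\mathbb P(G^c)+1/n\le(1-2\alpha)/2$ if $c_1$ is small. Define
$$\mathcal Z_u=\operatorname{conv}\big(\{0\}\cup(u+\theta B)\big),\qquad\mathcal Z=\operatorname{conv}(z_1,\dots,z_N)+\theta\eta B .$$
Let $z^\circ=z(\mathcal U;\mathcal Z_u)$ and $D=X^\top z^\circ-\min_{z\in\mathcal Z_u}X^\top z\ge0$. We claim that if $G$ holds and $D\le\theta\eta^2\|X\|/2$, then there is a violation on $\mathcal Z$.

*Step 1: the decision on $\mathcal Z_u$.* On $G$,
$$\min_{z\in\mathcal Z_u}X^\top z=\|X\|(e^\top u-\theta)\le-(\theta-\eta)\|X\|,$$
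so the bound on $D$ excludes $z^\circ=0$. Since $z^\circ$ is the minimizer of smallest norm, $0$ is not a minimizer, and $h_{\mathcal U}(z^\circ)<0$.

Take $c$ from (F1) for $\mathcal Z_u$. Then $c\ne0$, and $z^\circ=u-\theta v$ with $v=c/\|c\|$. Thus $D=\theta\|X\|\|e-v\|^2/2$, and $\|e-v\|\le\eta$. It follows that $z^\circ=z_*+\theta(e-v)\in\mathcal Z$.

*Step 2: the decision on $\mathcal Z$.* Write $z=z(\mathcal U;\mathcal Z)=\sum_j\pi_jz_j+\theta\eta b$, with convex weights $\pi_j$ and $b\in B$. Let $\pi=\pi_{n+1}$. Since $z^\circ\in\mathcal Z$,
$$c^\top z\le h_{\mathcal U}(z)\le h_{\mathcal U}(z^\circ)=c^\top z^\circ<0 .$$
So the certificate is negative, and $v^\top z\le v^\top u-\theta\le2\eta-\theta$. As $\|z\|\le2$, we get $e^\top z\le4\eta-\theta$. On $G$ we also have $e^\top z\ge-\pi\theta-3\eta$. Hence $1-\pi\le7\eta/\theta=1/10$, and
$$u^\top z\ge\frac9{10}-\frac1{10}\cdot\frac98-2\theta\eta\ge\frac34 .$$
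Consequently
$$Y^\top z=\|X\|\,e^\top z+s\|\varepsilon\|\,u^\top z\ge\|X\|(-\theta-3\eta+3\theta)>0,$$
which proves the claim.

*Step 3: averaging.* By Lemma A.1 at level $1-2\alpha$, we have $D\ge\theta\eta^2\sigma\sqrt p/4$ with probability at least $(1-2\alpha)/2$. Thus $\mathbb E[D]\gtrsim\sigma\sqrt p$. Since $u$ is independent of $(X,\mathcal U)$, the same bound holds for some fixed unit vector $u$. By Lemma B.1, this is the excess risk of $\widehat{\mathcal U}$ on $\mathcal Z_u$ under $P_\sigma$. The problem $\mathcal Z_u/2$ lies in $B$ and has half this excess risk. ∎

## C Proofs for S-CRO

### C.1 Proof of Theorem 4.1

**Lemma C.1.** *For every data set, every concave problem and every $q\ge\hat q$, the sets $\mathcal U_i=(1-\gamma)\mu(X_i)+qB$ produce at most $2\ell-1$ violations among the labeled points.*

*Proof.* Suppose there are $2\ell$ violated points. For each of them, let $z_i$ be the decision, and let $c_i$ maximize $\phi(\cdot,z_i)$ on $\mathcal U_i$. The optimality condition gives a supergradient $v_i$ of $\phi(\cdot,z_i)$ at $c_i$ with $v_i^\top c_i=h_{\mathcal U_i}(v_i)$. Since
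$$0<\phi(Y_i,z_i)-\phi(c_i,z_i)\le v_i^\top(Y_i-c_i),$$
the vector $v_i$ is nonzero. Rescaling it to unit length,
$$v_i^\top\{Y_i-(1-\gamma)\mu(X_i)\}>q. \tag{C.1}$$

If $\gamma=1$, all sets coincide, and we may take the same $v_i$ for all $i$. Then $\|\sum_iY_iY_i^\top\|>2\ell q^2\ge2\ell\hat q^2$, a contradiction.

Let $\gamma<1$. Sort the $2\ell$ points by increasing certificate. Let $I$ be the first $\ell$ and $I'$ the last $\ell$. For $i\in I$ and $j\in I'$, the value $\max_{c\in\mathcal U_j}\phi(c,z_i)$ is at least the certificate of $j$, and hence at least $\phi(c_i,z_i)$. By concavity, some $c\in\mathcal U_j$ has $v_i^\top(c-c_i)\ge0$. So $h_{\mathcal U_j}(v_i)\ge h_{\mathcal U_i}(v_i)$, that is, $v_i^\top\mu(X_j)\ge v_i^\top\mu(X_i)$. Together with (C.1), this gives $v_i^\top a_{ij}>q$.

Let $W$ solve (4). Its constraint implies
$$\sum_{i\in I,\,j\in I'}W_{ij}\ge\ell^2-\ell\|W-J\|\ge\ell^2/2 .$$
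Therefore
$$A\ge\sum_{i\in I}\sum_{j\in I'}W_{ij}(v_i^\top a_{ij})^2>q^2\ell^2/2\ge A,$$
a contradiction. ∎

*Proof of Theorem 4.1.* The function $R$ is nonincreasing and hence measurable. We may assume that $Q_t=\{q\ge0:R(q)>t\}$ is nonempty. Choose $q_1\le q_2\le\cdots$ in $Q_t$ such that each element of $Q_t$ is at most some $q_k$. Then $\{R(\hat q)>t\}$ is contained in the increasing union of the events $\{\hat q\le q_k\}$.

For each $k$, some nonrandom concave problem and radius $q'\ge q_k$ have violation probability $t'>t$. Their number of labeled violations is $\operatorname{Bin}(n,t')$. By Lemma C.1, this number is at most $2\ell-1$ when $\hat q\le q_k$. So
$$\mathbb P(\hat q\le q_k)\le\mathbb P\{\operatorname{Bin}(n,t)\le2\ell-1\},$$
which proves the tail bound. Each binomial point probability integrates to $1/(n+1)$ over $t\in(0,1)$. Hence $\mathbb E[R(\hat q)]\le2\ell/(n+1)\le\alpha$. ∎

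### C.2 Proof of Theorem 4.2

Evaluating $h_{\widehat{\mathcal U}}$ at a minimizer of $X^\top z$ gives
$$\Delta(\mathcal Z)\le\gamma\Big\{\max_{z\in\mathcal Z}(-X^\top z)\Big\}_++\hat q .$$
The positive part is the maximum of zero and at most $m$ centered Gaussian variables of variance at most $\sigma^2$. This proves the premium bound.

For independent standard Gaussian vectors $g_1,\dots,g_n$, we have $\mathbb E\|n^{-1}\sum_jg_jg_j^\top-I_p\|_F^2=p(p+1)/n\le2$. Hence
$$\mathbb E\Big\|\sum_jg_jg_j^\top\Big\|^2\lesssim n^2. \tag{C.2}$$
Since $\ell\ge\alpha n/4$, this settles the case $\gamma=1$.

Now let $\gamma<1$, $\tau=\gamma\sigma$ and $X_j=\sigma g_j$, so that $a_{ij}=\varepsilon_i+\tau g_j$. Put $\rho=1/\tau$. Then $\rho\le\alpha/16$ and $p\rho^2\le(\log n)/256$. It suffices to show that $\mathbb E[A]\lesssim n^2\tau^2$.

*Step 1: the weights.* Let $M(\varepsilon,g)$ be the density of $N(-\rho\varepsilon,(1-\rho^2)I_p)$ with respect to $N(0,I_p)$, evaluated at $g$. Set $W_{ij}=M(\varepsilon_i,g_j)$.

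The function $M$ is also the likelihood ratio of a Gaussian pair with cross-covariance $-\rho I_p$ against an independent pair. In the coordinates $(\varepsilon\pm g)/\sqrt2$, it is a product of ratios of $N(0,1\mp\rho)$ to $N(0,1)$. The ratio of $N(0,s)$ to $N(0,1)$ has fourth moment $s^{-3/2}(4-3s)^{-1/2}$. So, for independent standard $\varepsilon$ and $g$,
$$\mathbb E[M^4]=\{(1-\rho^2)^{-3/2}(1-9\rho^2)^{-1/2}\}^p\le e^{8p\rho^2}\le n^{1/3}.$$

*Step 2: the objective.* Under the tilted law of $g$, the vector $\varepsilon+\tau g$ is $N(0,(\tau^2-1)I_p)$ for every value of $\varepsilon$. Given $\varepsilon_i$, the matrices $W_{ij}a_{ij}a_{ij}^\top$, $j\le n$, are therefore i.i.d. with mean $(\tau^2-1)I_p$. Bounding the deviation in Frobenius norm and applying Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1n\sum_jW_{ij}a_{ij}a_{ij}^\top\Big\|\le\tau^2+\frac{(\mathbb E M^4)^{1/4}(\mathbb E\|a_{11}\|^8)^{1/4}}{\sqrt n}\lesssim\tau^2(1+pn^{-5/12})\lesssim\tau^2 .$$
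The objective in (4) at $W$ thus has expectation $\lesssim n^2\tau^2$.

*Step 3: feasibility.* Let $f_i=M(\varepsilon_i,\cdot)-1\in L^2(N(0,I_p))$, and let $\Gamma$ be the Gram matrix of $f_1,\dots,f_n$. Put $\zeta=\mathbb E(M-1)^4\le2n^{1/3}$.

Given $\varepsilon_1,\dots,\varepsilon_n$, the $(i,k)$ entry of $n^{-1}(W-J)(W-J)^\top$ is an average of the i.i.d. variables $f_i(g_j)f_k(g_j)$, whose mean is $\Gamma_{ik}$. Their unconditional second moment is at most $\zeta$. Hence
$$\mathbb E\big\|n^{-2}(W-J)(W-J)^\top-n^{-1}\Gamma\big\|_F\le\sqrt{\zeta/n}.$$

The matrix $n^{-1}\Gamma$ has the same norm as the operator $n^{-1}\sum_if_i\otimes f_i$. By (F4), the mean of this operator has norm at most $\rho^2$. Its expected Hilbert–Schmidt distance from its mean is at most $(\mathbb E\|f_1\|_{L^2}^4/n)^{1/2}\le\sqrt{\zeta/n}$. Consequently
$$\mathbb E\big(n^{-2}\|W-J\|^2-\rho^2\big)_+\le2\sqrt{\zeta/n}\lesssim n^{-1/3}.$$
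Since $\rho\le\alpha/16$ and $\ell/2\ge\alpha n/8$, Markov's inequality shows that $W$ is infeasible with probability $\lesssim n^{-1/3}$.

*Step 4: the infeasible event.* When $W$ is infeasible, use the feasible matrix $J$. Its objective is at most
$$2n\sum_i\|\varepsilon_i\|^2+2n\tau^2\Big\|\sum_jg_jg_j^\top\Big\|,$$
which has $L^2$ norm $\lesssim n^2(p+\tau^2)$ by (C.2). By Cauchy–Schwarz and Steps 2 and 3,
$$\mathbb E[A]\lesssim n^2\tau^2+n^2(p+\tau^2)n^{-1/6}\lesssim n^2\tau^2,$$
because $pn^{-1/6}\lesssim p/\log n\lesssim\tau^2$. Finally, $\mathbb E[\hat q]\le\sqrt{2\,\mathbb E[A]}/\ell\lesssim\tau$. ∎
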